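# Limits of Implicit Inversion in Thick- and Thin-Slice Versions of Wicksell's Problem

Claude

*Autonomous unpublished manuscript*

Implicit inversion estimates a density from indirect data by selecting a member of a class of candidates, such as histograms. We study regret, the amount by which mean integrated squared error exceeds that of the best candidate. The target is a bounded density on a known compact interval, and the candidates form a finite-dimensional affine family of bounded densities, one of them bounded away from zero. We determine the asymptotic minimax regret up to constant factors, both for estimators confined to the class and for unrestricted estimators. The first is governed by an arithmetic mean of noise levels and the second by a harmonic mean. The smaller regret is attained by a new estimator that is still a density.

In Wicksell's problem, with radii bounded away from zero and known slice thickness $2\mu\le2$, confinement to the class costs asymptotically at most a factor of order $1/\mu$, and this order is attained. For thin slices, and candidates whose differences are constant near the largest radius, implicit estimators can have regret $O(n^{-1})$ exactly when those differences have half a derivative. Unrestricted estimators need exactly a quarter of a derivative, in a Besov sense. Examples give a logarithmic gap for histograms and a polynomial gap for a one-parameter class.

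KEY WORDS: Aggregation; Histogram; Ill-posed problem; Lower bound; Lyapunov equation; Oracle inequality; Stereology; Thick slice.

## 1. INTRODUCTION

Suppose that a density $f$ is to be estimated from a sample whose density is a known transformation of $f$. Feuerverger and Hall (2000) proposed fixing a class $\bar{\mathcal F}$ of densities and minimizing over it an empirical version of $\int\bar f^2-2\int\bar ff$. They developed this "implicit" method for Wicksell's (1925) problem of recovering the distribution of sphere radii from a slice. For thick slices, their Theorem 3 gives conditions on a finite class under which the selected density is asymptotically as close to $f$ as the best candidate. For thin slices they required differentiable candidates, so that $\int\bar ff$ could be estimated.

In this article we ask how closely any method can match the best candidate, and how smooth the candidates need to be. One might expect the answer to be set by the difficulty of estimating $\int\bar ff$. We show that this is so for estimators that take values in $\bar{\mathcal F}$, but not for others. An estimator can match the error of the best candidate much more accurately than that candidate can be located.

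We treat bounded targets on a compact interval, and classes consisting of all the densities in a finite-dimensional affine space. Histograms and frequency polygons with given bins are of this type. Under the conditions of Section 2, the main orders of minimax regret in Wicksell's problem are as follows. Here $4\le k\le n^\gamma$ for a fixed $\gamma<1/2$.

| Slice and class | Best implicit estimator | Best estimator |
|---|---|---|
| Fixed positive thickness, $k$ equal bins | $k/n$ | $k/n$ |
| Thin, $k$ equal bins | $k^2n^{-1}\log n$ | $k^2/n$ |
| Thin, class of Theorem 4 with $1/4<\alpha<1/2$ | $n^{-2\alpha}$ | $n^{-1}$ |
| Thin, class of Theorem 4 with $0<\alpha<1/4$ | $n^{-2\alpha}$ | $n^{-2\alpha/(1-2\alpha)}$ |

These results concern the worst-case *difference* between two errors, for a class chosen in advance. They do not exclude convergence of the ratio of the errors to 1, and they do not address empirical choice of the class.

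Regret relative to a linear family is the subject of linear aggregation (Nemirovski 2000; Tsybakov 2003). For directly observed bounded densities, Rigollet and Tsybakov (2007) showed that projection onto a $d$-dimensional space attains the optimal order $d/n$. In inverse problems, Klemelä and Mammen (2010) analyzed minimizers of the same least squares criterion. Their bounds involve the norm of the adjoint inverse operator on differences of candidates. Dalalyan and Salmon (2012) and Abramovich, De Canditiis, and Pensky (2018) obtained oracle inequalities with leading constant 1 in Gaussian inverse problems, with remainders involving noise variances after inversion. Our upper bound for implicit estimators is of this familiar kind, and the matching lower bound reflects van der Vaart's (1991) criterion for regular estimability of a functional.

It is also known that leaving the class can help. For finite classes, mixing improves on selection (Juditsky, Rigollet, and Tsybakov 2008). In random-design linear regression, nonlinear predictors improve the dependence on dimension and on boundedness constants (Shamir 2015; Vaškevičius and Zhivotovskiy 2023). The gain found here changes the power of $n$, and it occurs for a fixed, convex, one-parameter class. To our knowledge the harmonic-mean characterization, the estimator attaining it, and the quarter-derivative threshold are new.

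The thick-slice equation is due to Bach (1967) and Goldsmith (1967). For thin slices, Hall and Smith (1988) found minimax rates for smooth densities. Groeneboom and Jongbloed (1995) and Golubev and Levit (1998) established the rate $(n^{-1}\log n)^{1/2}$ for the distribution function. Their logarithm is the one in the second row of the table. It is unavoidable when estimating bin probabilities, but it can be avoided when competing with the best histogram.

Section 2 describes the estimators, and Section 3 illustrates them in two dimensions. Section 4 states the results, which are proved in the Appendix.

## 2. METHODOLOGY

### 2.1 Regret in the General Case

Let $\mathcal X=[x_1,x_2]$ have length $\ell$, and let $T$ be a known, positivity-preserving linear map from $L^1(\mathcal X)$ to another $L^1$ space. Assume that $T$ is injective on $L^2(\mathcal X)$, and that $M(u)\equiv\int Tu=\int\tau u$, where $0<\tau_1\le\tau\le\tau_2<\infty$. Assume also that a bounded function $\nu$ satisfies $\int\nu\,Tu=\int u$ for all $u$. The data $Y_1,\dots,Y_n$ are independent with density $g_f=Tf/M(f)$, where $f$ belongs to the class $\mathcal F$ of densities on $\mathcal X$ bounded by $B$. Let $f_0$ be a known density with $0<b\le f_0\le B-b$, and let $V$ be a space of bounded functions with integral zero, of dimension $1\le d<\infty$. The candidate class $\bar{\mathcal F}$ consists of all densities in $f_0+V$. We call these assumptions (G).

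If $T$ maps densities to densities, as in deconvolution, we may take $\tau=\nu=1$. For histograms, $f_0$ is uniform and $V$ consists of the step functions on the given bins that integrate to zero.

Write $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Put $\psi(f)=\inf_{\bar f\in\bar{\mathcal F}}\|\bar f-f\|^2$, and define

$$
R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \{E_f\|\hat f-f\|^2-\psi(f)\}. \tag{1}
$$

We call an estimator *implicit* if it takes values in $\bar{\mathcal F}$, and write $R_n^{\rm imp}$ for (1) with the infimum restricted to implicit estimators.

Unless stated otherwise, $c$, $C$, and the constants in $\asymp$ are positive and depend only on $\ell,b,B,\tau_1,\tau_2$, and $\sup|\nu|$. In particular, they do not depend on $n$ or $V$.

Let $L_0^2$ be the subspace of $L^2(\mathcal X)$ with integral zero, and let $P$ be the orthogonal projection onto $V$. Put $g_0=g_{f_0}$ and $M_0=M(f_0)$. The score operator $S:L_0^2\to L^2(g_0)$ and the information operator $J$ are

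$$
Su=\frac{Tu}{Tf_0}-\frac{M(u)}{M_0},\qquad J=S^*S .
$$

Both are bounded and injective; see (A.1). With $\eta=f-f_0$ and $\rho=M(f)/M_0$, direct substitution gives

$$
g_f/g_0=1+\rho^{-1}S\eta. \tag{2}
$$

By the spectral theorem, we may identify $L_0^2$ with a real space $L^2(\Omega)$ on which $J$ is multiplication by a positive function $\lambda$. Then $P$ has kernel $p(\omega,\omega')=\sum_av_a(\omega)v_a(\omega')$, where $v_1,\dots,v_d$ is an orthonormal basis of $V$. Abbreviate $\lambda(\omega)$ and $\lambda(\omega')$ to $\lambda$ and $\lambda'$. For $\varepsilon\ge0$ define

$$
\mathsf A_\varepsilon=\iint\frac{p^2}{2}\Big(\frac1{\lambda+\varepsilon}+\frac1{\lambda'+\varepsilon}\Big),
\qquad
\mathsf H_\varepsilon=\iint\frac{2p^2}{\lambda+\lambda'+2\varepsilon}. \tag{3}
$$

These integrate the arithmetic and harmonic means of two noise levels, $(\lambda+\varepsilon)^{-1}$ and $(\lambda'+\varepsilon)^{-1}$. We have $\mathsf H_\varepsilon\le\mathsf A_\varepsilon=\operatorname{tr}\{P(J+\varepsilon)^{-1}\}$, and either quantity may be infinite at $\varepsilon=0$.

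### 2.2 Estimators Inside and Outside the Class

The average $\bar\nu=n^{-1}\sum_i\nu(Y_i)$ is unbiased for $1/M(f)$, so we estimate $\rho$ by

$$
\hat\rho=[M_0\max\{\bar\nu,(2\tau_2)^{-1}\}]^{-1}.
$$

A Hilbert–Schmidt operator $G:L^2(g_0)\to L_0^2$ has an $L_0^2$-valued kernel $G(y)$, satisfying $G\varphi=\int G(y)\varphi(y)g_0(y)\,dy$ and $\int\|G(y)\|^2g_0(y)\,dy=\|G\|_{\rm HS}^2$. Put

$$
\tilde f_G=f_0+\hat\rho\,n^{-1}\sum_{i=1}^nG(Y_i). \tag{4}
$$

If $G1=0$, then by (2) this estimates $f_0+GS\eta$. Fix $0<\varepsilon\le1$.

For the implicit estimator, take $G=P(J+\varepsilon)^{-1}S^*$, and let $\hat f_{\rm imp}$ minimize $\int\bar f^2-2\int\bar f\tilde f_G$ over $\bar{\mathcal F}$. This is Feuerverger and Hall's criterion, with a regularized estimator of the part of the linear term that depends on $\bar f$.

For the new estimator, solve the Lyapunov equation

$$
(J+\varepsilon)\Gamma+\Gamma(J+\varepsilon)=P. \tag{5}
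$$

The solution is the positive semidefinite operator

$$
\Gamma_\varepsilon=\int_0^\infty e^{-t(J+\varepsilon)}Pe^{-t(J+\varepsilon)}\,dt,
$$

whose kernel is $p/(\lambda+\lambda'+2\varepsilon)$. Take

$$
W=\Gamma_\varepsilon J-J\Gamma_\varepsilon,\qquad G=2(I+W)^{-1}\Gamma_\varepsilon S^*, \tag{6}
$$

and let $\hat f_{\rm new}$ be the $L^2$ projection of $\tilde f_G$ onto the set of all square-integrable densities on $\mathcal X$.

To see why this works, note that $W^*=-W$, so that $I+W$ is invertible and $\|(I+W)^{-1}\|\le1$. By (5), $2\Gamma_\varepsilon J=P-2\varepsilon\Gamma_\varepsilon+W$. Therefore

$$
I-GS=(I+W)^{-1}(I-P+2\varepsilon\Gamma_\varepsilon). \tag{7}
$$

Apart from the regularization term, the bias is a contraction applied to the bias of projection onto $f_0+V$. Its norm is no larger, whatever the target. Its direction is different, and that freedom is used to reduce variance.

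### 2.3 Thick and Thin Slices

For a slice of known thickness $2\mu$, the Bach–Goldsmith equation corresponds to

$$
Tu(y)=\mu u(y)+y\int_y^\infty(x^2-y^2)^{-1/2}u(x)\,dx,\qquad 0<y<x_2, \tag{8}
$$

where $u$ is extended by zero outside $\mathcal X$. Here $\tau(x)=\mu+x$, and thin slices have $\mu=0$.

Let (W) denote the assumptions that $T$ is given by (8), that $x_1>0$ and $0\le\mu\le1$, and that the data, $\mathcal F$, $f_0$, and $V$ are as in Section 2.1. The bound on $\mu$ only fixes the unit of length. Lemma 3 shows that (W) implies (G), with constants depending only on $x_1,x_2,b$, and $B$. They are thus uniform in $\mu$.

Let $e_j(x)=(2/\ell)^{1/2}\cos\{j\pi(x-x_1)/\ell\}$, $j\ge1$, be the cosine basis of $L_0^2$, and put

$$
t_r(v)=\sum_{j\ge r}\langle v,e_j\rangle^2 .
$$

Let $Q_r$ be the $d\times d$ matrix of the quadratic form $t_r$ in an orthonormal basis of $V$. For $0<x\le\infty$ define

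$$
\Sigma_1(x)=\sum_{r=1}^{\lceil x\rceil}\operatorname{tr}Q_r,\qquad
\Sigma_2(x)=\sum_{r=1}^{\lceil x\rceil}\operatorname{tr}(Q_r^2).
$$

## 3. A NUMERICAL ILLUSTRATION

The mechanism can be seen in a Gaussian analog. Observe independent $Z_1\sim N(\eta_1,1)$ and $Z_2\sim N(\eta_2,100)$. Let $V$ be the line spanned by $(3,1)$, and let $\psi$ be the squared distance from $\eta$ to $V$. The projection $PZ$ has risk $\psi+10.9$.

Here $J=\operatorname{diag}(1,0.01)$. With $\varepsilon=0$, the construction at (6) replaces

$$
P=\begin{pmatrix}0.9&0.3\\0.3&0.1\end{pmatrix}
\qquad\text{by}\qquad
2(I+W)^{-1}\Gamma_0J\approx\begin{pmatrix}0.989&0.033\\0.303&0.090\end{pmatrix}.
$$

Both matrices fix every point of $V$, but the second gives much less weight to the noisy observation. Its risk is $0.92\,\psi+1.99$, with coefficients rounded to two decimals. For comparison, $\mathsf A_0=10.9$ and $\mathsf H_0\approx2.17$.

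## 4. THEORETICAL PROPERTIES

### 4.1 The General Case

Our first result shows that the two means at (3) determine the two regrets.

**Theorem 1.** *Assume (G). For all $n\ge1$, $0<\varepsilon\le1$, and $f\in\mathcal F$,*

$$
E\|\hat f_{\rm imp}-f\|^2\le\psi(f)+C(n^{-1}\mathsf A_\varepsilon+\varepsilon\mathsf A_\varepsilon), \tag{9}
$$

$$
E\|\hat f_{\rm new}-f\|^2\le\psi(f)+C(n^{-1}\mathsf H_\varepsilon+\varepsilon\mathsf A_\varepsilon). \tag{10}
$$

*Moreover, for fixed $T$ and $V$, and with infinite values allowed,*

$$
c\,\mathsf A_0\le\liminf_{n\to\infty}nR_n^{\rm imp}\le\sup_n nR_n^{\rm imp}\le C\,\mathsf A_0, \tag{11}
$$

$$
c\,\mathsf H_0\le\liminf_{n\to\infty}nR_n\le\sup_n nR_n\le C\,\mathsf H_0. \tag{12}
$$

All our lower bounds for $R_n^{\rm imp}$ also hold for estimators taking arbitrary values in $f_0+V$. Thus mixing candidates, even with negative weights, does not close the gap between (11) and (12).

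### 4.2 Thick and Thin Slices

**Theorem 2.** *Assume (W). For $0\le\varepsilon\le1$,*

$$
\mathsf A_\varepsilon\le C\,\Sigma_1\{(\mu^2+\varepsilon)^{-1}\},\qquad
\mathsf H_\varepsilon\le C\,\Sigma_2\{(\mu^2+\varepsilon)^{-1}\}. \tag{13}
$$

*If every element of $V$ is constant on $[x_3,x_2]$, where $x_1<x_3<x_2$, then*

$$
\mathsf A_0\asymp\Sigma_1(\mu^{-2}),\qquad \mathsf H_0\asymp\Sigma_2(\mu^{-2}), \tag{14}
$$

*with constants that may also depend on $x_3$, but not on $\mu$ or $V$.*

So implicit estimators pay for the high-frequency energy of the candidates, whereas the best estimator pays only for its square. This has different consequences for the two types of slice.

**Corollary.** *Assume (W).*

*(a) Let $\mu>0$. For every $V$,*

$$
R_n^{\rm imp}\le\frac{Cd}{n\mu^2},\qquad \liminf_{n\to\infty}nR_n\ge cd,\qquad
\limsup_{n\to\infty}\frac{R_n^{\rm imp}}{R_n}\le\frac C\mu .
$$

*For each $\mu$ there is a one-dimensional $V$ with $\liminf_nR_n^{\rm imp}/R_n\ge c/\mu$.*

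*(b) Let $\mu=0$, and let the elements of $V$ be constant near $x_2$. Then*

$$
R_n^{\rm imp}=O(n^{-1})\iff\sum_rt_r(v)<\infty\ \text{ for all }v\in V,
$$

$$
R_n=O(n^{-1})\iff\sum_rt_r(v)^2<\infty\ \text{ for all }v\in V .
$$

The conditions in (b) are the usual descriptions, by approximation errors, of the Sobolev space $H^{1/2}$ and the Besov space $B^{1/4}_{2,4}$. Their sufficiency does not require constancy near $x_2$.

Part (a) shows that for fixed positive thickness, implicit inversion has regret of the optimal order $d/n$, however rough the candidates. Since $\|\hat f_{\rm imp}-f\|^2\ge\psi(f)$, the ratio of these two quantities converges to 1 in probability whenever $d=o\{n\psi(f)\}$ and $\varepsilon=n^{-1}$. This is the conclusion of Feuerverger and Hall's Theorem 3 for affine classes, without discretization or logarithmic factors.

### 4.3 Two Examples

The first example describes the whole passage from thick to thin slices, with the class allowed to depend on $n$.

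**Theorem 3.** *Assume (W), with $f_0$ uniform and $\bar{\mathcal F}$ the class of histograms on $k$ equal bins. Fix $\gamma<1/2$. Uniformly in $4\le k\le n^\gamma$ and $0\le\mu\le1$,*

$$
R_n\asymp\frac{k^2}{n(1+k\mu^2)},\qquad
R_n^{\rm imp}\asymp\frac{k^2}n\log\Big\{1+\frac1{k(\mu^2+n^{-1})}\Big\},
$$

*with constants that may also depend on $\gamma$.*

Thus, as $n\to\infty$, implicit histograms can attain the optimal order precisely when the binwidth is $O(\mu^2)$.

For the second example, let $\phi_k(x)=2\ell^{-1/2}\sin\{4\pi k(x-x_1)/\ell\}$ on the left half of $\mathcal X$, and $\phi_k=0$ on the right half. The functions $\phi_1,\phi_2,\dots$ are continuous and orthonormal in $L_0^2$. Define the Weierstrass-type function

$$
v_\alpha=\sum_{l\ge0}2^{-l\alpha}\phi_{2^l}.
$$

**Theorem 4.** *Assume (W), with $\mu=0$ and $V$ spanned by $v_\alpha$, where $0<\alpha<1/2$. For $n\ge2$,*

$$
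R_n^{\rm imp}\asymp n^{-2\alpha},\qquad
R_n\asymp\begin{cases}n^{-2\alpha/(1-2\alpha)},&\alpha<1/4,\\ n^{-1}\log n,&\alpha=1/4,\\ n^{-1},&\alpha>1/4,\end{cases}
$$

*with constants that may also depend on $\alpha$.*

As $\alpha\downarrow1/4$, the exponent of the implicit rate approaches $1/2$, while the optimal rate remains $n^{-1}$. This is the extreme case. If $\Sigma_2(\infty)<\infty$, then $\Sigma_1(n)\le\{dn\Sigma_2(\infty)\}^{1/2}$ by the Cauchy–Schwarz inequality, and (9) and (13) give $R_n^{\rm imp}=O(n^{-1/2})$.

## APPENDIX: PROOFS

### Preliminary Results

Positivity of $T\{(u-tf_0)^2/f_0\}$ for all rational $t$ gives $(Tu)^2\le Tf_0\cdot T(u^2/f_0)$. For $u\in L_0^2$, the definition of $S$ gives

$$
\int(Su)g_0=0,\qquad \int\nu(Su)g_0=-\frac{M(u)}{M_0^2},\qquad
\frac1{M_0}\int\frac{(Tu)^2}{Tf_0}=\|Su\|^2+\frac{M(u)^2}{M_0^2}.
$$

Hence $S^*1=0$, and

$$
|M(u)|\le C\|Su\|,\qquad \|Su\|^2\asymp\int\frac{(Tu)^2}{Tf_0}\le C\|u\|^2. \tag{A.1}
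$$

In particular, $S$ is injective and $\|J\|\le C$. Since $\iint p^2=d$, we have $\mathsf A_\varepsilon\ge\mathsf H_\varepsilon\ge cd$ for $\varepsilon\le1$. Note also that $\|\eta\|^2\le2B$ for $f\in\mathcal F$.

We need two variational formulas:

$$
\mathsf A_0=\sum_{a=1}^d\sup_{u\in L_0^2}\{2\langle v_a,u\rangle-\langle u,Ju\rangle\},\qquad
\mathsf H_0=4\sup_\Gamma\Phi(\Gamma). \tag{A.2}
$$

Here $\Phi(\Gamma)=\operatorname{tr}(P\Gamma)-\operatorname{tr}(\Gamma J\Gamma)$, and $\Gamma$ ranges over positive semidefinite Hilbert–Schmidt operators.

For the first formula, completing the square bounds the $a$th supremum by $\int v_a^2/\lambda$. This value is approached by $u=(J+\varepsilon)^{-1}v_a$ as $\varepsilon\downarrow0$. For the second, if $\Gamma$ has kernel $q$, then

$$
\Phi(\Gamma)=\iint\{pq-\tfrac12(\lambda+\lambda')q^2\}\le\mathsf H_0/4 .
$$

Conversely, the kernel of $\Gamma_\varepsilon$ gives

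$$
\operatorname{tr}(P\Gamma_\varepsilon)=\mathsf H_\varepsilon/2,\qquad
\operatorname{tr}(\Gamma_\varepsilon J\Gamma_\varepsilon)\le\mathsf H_\varepsilon/4, \tag{A.3}
$$

and $\mathsf H_\varepsilon\uparrow\mathsf H_0$. This proves (A.2).

The same formulas hold for $\mathsf A_\varepsilon$ and $\mathsf H_\varepsilon$, with $J+\varepsilon$ in place of $J$. Both quantities are therefore decreasing functions of the operator $J+\varepsilon$, homogeneous of degree $-1$.

**Lemma 1.** *Suppose that $G1=0$ and $\|GS\|\le3$, and put $\xi=\tilde f_G-f_0-GS\eta$. Then, for $f\in\mathcal F$,*

$$
E\|\xi\|^2+\|E\xi\|\le Cn^{-1}(1+\|G\|_{\rm HS}^2).
$$

*Proof.* Let $Z=n^{-1}\sum_iG(Y_i)$. By (2), $EZ=\rho^{-1}GS\eta$, so $\|EZ\|\le C$. Since $f\le(B/b)f_0$, we have $g_f\le Cg_0$. Hence $E\|Z-EZ\|^2\le Cn^{-1}\|G\|_{\rm HS}^2$.

The function $x\mapsto1/\max\{x,(2\tau_2)^{-1}\}$ is bounded and Lipschitz. It differs by at most $C(x-x_0)^2$ from its tangent at any $x_0\in[\tau_2^{-1},\tau_1^{-1}]$. Therefore $\hat\rho\le C$, $E(\hat\rho-\rho)^2\le C/n$, and $|E\hat\rho-\rho|\le C/n$. Now

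$$
\xi=(\hat\rho-\rho)EZ+\hat\rho(Z-EZ),\qquad
E\xi=(E\hat\rho-\rho)EZ+E\{(\hat\rho-\rho)(Z-EZ)\},
$$

and the Cauchy–Schwarz inequality completes the proof. ∎

The next lemma adapts Assouad's (1983) hypercube argument to regret. Take $\Pi=I$ for unrestricted estimators, and $\Pi=P$ for estimators with values in $f_0+V$.

**Lemma 2.** *Let $u_1,\dots,u_N\in L_0^2$ satisfy $\sum_i|u_i|\le b/2$ and $\sum_i|Pu_i|\le b/2$ pointwise. Suppose that the $\Pi u_i$ are orthogonal. Then the corresponding minimax regret is at least*

$$
\sum_{i=1}^N\big(\|Pu_i\|^2-C_0\,n\,\|\Pi u_i\|^2\,\|Su_i\|^2\big),
$$

*where $C_0$ depends only on the constants in (G).*

*Proof.* Let $\eta=\sum_i\sigma_iu_i$, with independent uniform signs $\sigma_i$, and put $f=f_0+\eta$. Then $f\in\mathcal F$ and $f_0+P\eta\in\bar{\mathcal F}$, so $\psi(f)=\|\eta\|^2-\|P\eta\|^2$. Write the estimator as $f_0+\hat\eta$, where $\hat\eta=\Pi\hat\eta$, and let $\mathcal Y$ denote the sample. The average regret is

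$$
\begin{aligned}
E\{\|P\eta\|^2+\|\hat\eta\|^2-2\langle\hat\eta,\Pi\eta\rangle\}
&\ge E\|P\eta\|^2-E\|E(\Pi\eta\mid\mathcal Y)\|^2\\
&=\sum_i\big[\|Pu_i\|^2-\|\Pi u_i\|^2\,E\{E(\sigma_i\mid\mathcal Y)^2\}\big].
\end{aligned}
$$

By Jensen's inequality, $E\{E(\sigma_i\mid\mathcal Y)^2\}$ can only increase if we also condition on the other signs. Fix those signs. Let $g_\pm$ be the densities of one observation when $\sigma_i=\pm1$, and let $p_\pm$ be their $n$-fold products. The resulting quantity is

$$
\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(p_+^{1/2}-p_-^{1/2})^2\le n\int(g_+^{1/2}-g_-^{1/2})^2\le Cn\int\frac{(g_+-g_-)^2}{g_0},
$$

where we used $g_\pm\ge cg_0$. Let $\rho_\pm$ be the two values of $\rho$, and put $\eta'=\eta-\sigma_iu_i$. By (2),

$$
(g_+-g_-)/g_0=(\rho_+^{-1}-\rho_-^{-1})S\eta'+(\rho_+^{-1}+\rho_-^{-1})Su_i .
$$

By (A.1), $\|S\eta'\|\le C$ and $|\rho_+-\rho_-|=2|M(u_i)|/M_0\le C\|Su_i\|$. So the last integral is at most $C\|Su_i\|^2$. ∎

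### Proof of Theorem 1

*Proof of (9).* For $G=P(J+\varepsilon)^{-1}S^*$ we have $\|GS\|\le1$ and $\|G\|_{\rm HS}^2\le\mathsf A_\varepsilon$. Also,

$$
\|GS\eta-P\eta\|^2=\|\varepsilon P(J+\varepsilon)^{-1}\eta\|^2\le\varepsilon\mathsf A_\varepsilon\|\eta\|^2 .
$$

By Lemma 1, $\xi'=\tilde f_G-f_0-P\eta$ satisfies $E\|\xi'\|^2\le C(n^{-1}+\varepsilon)\mathsf A_\varepsilon$.

The estimator $\hat f=\hat f_{\rm imp}$ is the projection of $\tilde f_G$ onto the closed convex set $\bar{\mathcal F}$. Hence, for $\bar f\in\bar{\mathcal F}$,

$$
\|\hat f-\tilde f_G\|^2\le\|\bar f-\tilde f_G\|^2-\|\hat f-\bar f\|^2 .
$$

Since $\tilde f_G-f=\xi'-(I-P)\eta$ and $\hat f-\bar f\in V$, it follows that

$$
\|\hat f-f\|^2-\|\bar f-f\|^2\le2\langle\hat f-\bar f,\xi'\rangle-\|\hat f-\bar f\|^2\le\|\xi'\|^2 .
$$

This proves (9).

*Proof of (10).* Take $G$ as at (6). By (A.3), $\|G\|_{\rm HS}^2\le4\operatorname{tr}(\Gamma_\varepsilon J\Gamma_\varepsilon)\le\mathsf H_\varepsilon$. The integral defining $\Gamma_\varepsilon$ gives $\|\Gamma_\varepsilon\|\le(2\varepsilon)^{-1}$ and $\operatorname{tr}\Gamma_\varepsilon=\mathsf A_\varepsilon/2$. Thus $\|2\varepsilon\Gamma_\varepsilon\|\le\min(1,\varepsilon\mathsf A_\varepsilon)$. By (7), $\|GS\|\le3$ and

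$$
\|(I-GS)\eta\|^2\le\|(I-P)\eta\|^2+3\varepsilon\mathsf A_\varepsilon\|\eta\|^2\le\psi(f)+C\varepsilon\mathsf A_\varepsilon .
$$

Now apply Lemma 1 to

$$
E\|\tilde f_G-f\|^2=\|(I-GS)\eta\|^2-2\langle(I-GS)\eta,E\xi\rangle+E\|\xi\|^2 .
$$

Projection onto the closed convex set of densities does not increase the distance to $f$, so (10) follows.

Since $\lambda>0$, dominated convergence gives $\varepsilon\mathsf A_\varepsilon\to0$ as $\varepsilon\downarrow0$. The upper bounds in (11) and (12) follow.

*Lower bound in (12).* Let $\Gamma$ be positive semidefinite, with finite-dimensional range consisting of bounded functions. Write $\Gamma=\sum_iw_i\otimes w_i$ with orthogonal $w_i$, so that

$$
\Phi(\Gamma)=\sum_i(\|Pw_i\|^2-\|w_i\|^2\|Sw_i\|^2).
$$

For large $n$, Lemma 2 applies to $u_i=(C_0n)^{-1/2}w_i$ and gives $nR_n\ge\Phi(\Gamma)/C_0$. Such $\Gamma$ are dense among positive semidefinite Hilbert–Schmidt operators, and $\Phi$ is continuous in that norm. Hence $\liminf nR_n\ge\mathsf H_0/(4C_0)$, by (A.2).

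*Lower bound in (11).* Fix $\varepsilon>0$. Choose the basis $v_i$ to diagonalize $P(J+\varepsilon)^{-1}P$ on $V$, with eigenvalues $a_i$. Then $w_i=(J+\varepsilon)^{-1}v_i$ satisfies $Pw_i=a_iv_i$ and $\|Sw_i\|^2\le a_i$.

Approximate $w_i$ in $L_0^2$ by a bounded function $w_i'$, and put $w_i''=w_i'+P(w_i-w_i')$. Then $w_i''$ is bounded, $Pw_i''=a_iv_i$, and we may arrange that $\|Sw_i''\|^2\le2a_i$. For large $n$, Lemma 2 with $\Pi=P$ and $u_i=(4C_0na_i)^{-1/2}w_i''$ gives

$$
nR_n^{\rm imp}\ge\frac{\sum_ia_i}{8C_0}=\frac{\mathsf A_\varepsilon}{8C_0}.
$$

Let $n\to\infty$ and then $\varepsilon\downarrow0$. ∎

### Proof of Theorem 2

Define $J_1$ by $J_1e_j=(\mu^2+j^{-1})e_j$.

**Lemma 3.** *Assumptions (W) imply (G), with constants uniform in $\mu$, and $J\ge cJ_1$. If $u\in L_0^2$ vanishes on $[x_4,x_2]$, where $x_1<x_4<x_2$, then $\|Su\|^2\le C\langle u,J_1u\rangle$, with $C$ depending also on $x_4$.*

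*Proof.* We pass to squared radii. Put $\tilde u(s)=u(s^{1/2})/(2s^{1/2})$ on $[x_1^2,x_2^2]$, and $\tilde u=0$ elsewhere. Define $w(s)=e^s\tilde u(s)$ and

$$
Ku(z)=\mu\tilde u(z)+\tfrac12\int_z^\infty(s-z)^{-1/2}\tilde u(s)\,ds,\qquad z\in\mathbb R .
$$

Then $Tu(y)=2y\,Ku(y^2)$, and so

$$
\int\frac{(Tu)^2}{Tf_0}=\int_0^{x_2^2}\frac{(Ku)^2}{Kf_0}. \tag{A.4}
$$

Moreover, $Kf_0\le C$ on $[0,x_2^2]$ and $Kf_0\ge c(x_4)>0$ on $[0,x_4^2]$.

For $\operatorname{Re}q>0$ put $\kappa(q)=\mu+\frac12(\pi/q)^{1/2}$. Because $\operatorname{Re}q^{-1/2}>0$,

$$
|\kappa(q)|^2\asymp\mu^2+|q|^{-1}. \tag{A.5}
$$

*Step 1: the adjoint equation.* Let $\zeta\in C_c^\infty(0,\infty)$ have Laplace transform $\hat\zeta$, and let $\varphi_\zeta$ be the inverse Laplace transform of $\hat\zeta/\kappa$. This ratio is analytic in the right half-plane. On $\operatorname{Re}q\ge1$ it decreases faster than every power of $|q|$, uniformly in $\mu$. Therefore $\varphi_\zeta$ vanishes on the negative half-line, satisfies $|\varphi_\zeta(z)|\le C_\zeta e^z$, and solves

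$$
\mu\varphi_\zeta(s)+\tfrac12\int_0^s(s-z)^{-1/2}\varphi_\zeta(z)\,dz=\zeta(s).
$$

By Fubini's theorem, for $u\in L^1(\mathcal X)$,

$$
\int\zeta\tilde u=\int_0^{x_2^2}\varphi_\zeta\,Ku. \tag{A.6}
$$

This shows that $T$ is injective. Fix $\chi\in C_c^\infty(0,\infty)$ equal to 1 on $[x_1^2,x_2^2]$. Then $\nu(y)=\varphi_\chi(y^2)$ is bounded on $(0,x_2)$, uniformly in $\mu$, and (A.6) gives $\int\nu\,Tu=\int u$. So (G) holds.

*Step 2: the lower bound.* Take $\zeta(s)=e^s\chi(s)\theta(s)$ in (A.6), with $\theta$ a Schwartz function. By Plancherel's theorem on $\operatorname{Re}q=1$ and (A.5),

$$
\|e^{-z}\varphi_\zeta\|\le C\min\{\mu^{-1}\|\chi\theta\|,\ \|\chi\theta\|_{H^{1/2}(\mathbb R)}\}.
$$

Multiplication by $\chi$ is bounded in both norms. Hence

$$
\Big|\int\theta w\Big|\le C\|Ku\|_{L^2(0,x_2^2)}\min\{\mu^{-1}\|\theta\|,\ \|\theta\|_{H^{1/2}(\mathbb R)}\}.
$$

By duality, (A.4), and (A.1), every $u\in L_0^2$ satisfies

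$$
\mu^2\|w\|^2+\|w\|_{H^{-1/2}(\mathbb R)}^2\le C\|Su\|^2. \tag{A.7}
$$

*Step 3: the upper bound.* We have

$$
e^zKu(z)=\mu w(z)+\tfrac12\int_0^\infty t^{-1/2}e^{-t}w(z+t)\,dt .
$$

The right side is obtained from $w$ by the Fourier multiplier $\kappa(1-i\omega)$. By (A.5), its squared norm is at most $C$ times the left side of (A.7). If $u$ vanishes on $[x_4,x_2]$, then $Ku$ vanishes beyond $x_4^2$. So (A.4) and (A.1) give the reverse of (A.7).

*Step 4: identification of the norms.* Clearly $\|w\|\asymp\|u\|$. Also $\int\theta w=\int_{\mathcal X}u\,D\theta$, where $D\theta(x)=e^{x^2}\theta(x^2)$. The map $D$ is bounded from $H^s(\mathbb R)$ to $H^s(\mathcal X)$ for $s=0,1$. It has a right inverse bounded for both values of $s$: undo the weight and change of variable, reflect at the endpoints, and multiply by a smooth cutoff.

For $s=0,1$, the squared $H^s(\mathcal X)$ norm is equivalent to $\sum_{j\ge0}(1+j)^{2s}\langle v,e_j\rangle^2$, where $e_0=\ell^{-1/2}$. By interpolation of weighted $L^2$ spaces (Bergh and Löfström 1976, chap. 5), both maps are bounded for $s=1/2$, with this series norm on $\mathcal X$. Duality now gives

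$$
\|w\|_{H^{-1/2}(\mathbb R)}^2\asymp\sum_{j\ge1}j^{-1}\langle u,e_j\rangle^2,\qquad u\in L_0^2 .
$$

Thus the left side of (A.7) is equivalent to $\langle u,J_1u\rangle$. ∎

To prove the theorem, we first evaluate (3) with $J_1$ in place of $J$. Let $p_{ij}=\langle Pe_i,e_j\rangle$ and $N=\lceil(\mu^2+\varepsilon)^{-1}\rceil$. Then $(\mu^2+\varepsilon+j^{-1})^{-1}\asymp\min(j,N)$. The harmonic mean of two numbers lies between their minimum and twice their minimum. So the two quantities are equivalent, respectively, to

$$
\sum_jp_{jj}\min(j,N)=\sum_{r\le N}\operatorname{tr}Q_r
$$

and

$$
\sum_{i,j}p_{ij}^2\min(i,j,N)=\sum_{r\le N}\sum_{i,j\ge r}p_{ij}^2=\sum_{r\le N}\operatorname{tr}(Q_r^2).
$$

Since $J+\varepsilon\ge c(J_1+\varepsilon)$, the monotonicity noted after (A.3) proves (13).

For (14), put $x_4=(x_3+x_2)/2$. Choose a smooth $\chi_1$ equal to 1 on $[x_1,x_3]$ and to 0 on $[x_4,x_2]$, and a smooth density $\beta$ supported in $(x_3,x_4)$. Define

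$$
\Lambda u=\chi_1u+\beta\int(1-\chi_1)u .
$$

Then $\Lambda$ preserves integrals, and $\Lambda u$ vanishes on $[x_4,x_2]$. Constancy of $v\in V$ on $[x_3,x_2]$ gives $\langle v,\Lambda u\rangle=\langle v,u\rangle$, so $P\Lambda=P$.

The adjoint of $\Lambda$ on $L^2(\mathcal X)$ is $v\mapsto\chi_1v+(1-\chi_1)\int\beta v$. It is bounded on $L^2$ and $H^1$, and hence on $H^{1/2}$. So $\Lambda$ is bounded on $L_0^2$ both in the $L^2$ norm and in the norm $(\sum_jj^{-1}\langle u,e_j\rangle^2)^{1/2}$. By Lemma 3,

$$
\|S\Lambda u\|^2\le C\langle u,J_1u\rangle,\qquad u\in L_0^2 .
$$

Regard $\Lambda$ as an operator on $L_0^2$, and substitute $\Lambda u$ for $u$ and $\Gamma'=\Lambda\Gamma\Lambda^*$ for $\Gamma$ in (A.2). The linear terms are unchanged, and

$$
\operatorname{tr}(\Gamma'J\Gamma')=\|S\Lambda\Gamma\Lambda^*\|_{\rm HS}^2\le\|\Lambda\|^2\|S\Lambda\Gamma\|_{\rm HS}^2\le C\operatorname{tr}(\Gamma J_1\Gamma).
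$$

Thus $\mathsf A_0$ and $\mathsf H_0$ are at least their values for $CJ_1$, which proves (14). ∎

We record some consequences for later use. Let $U$ be the indefinite integral of $u\in L_0^2$, with $U(x_1)=0$, and let $v\in H^1(\mathcal X)$. Parseval's identity gives

$$
\sum_jj^{-2}\langle u,e_j\rangle^2=(\pi/\ell)^2\|U\|^2,\qquad
\sum_jj^2\langle v,e_j\rangle^2=(\ell/\pi)^2\|v'\|^2 .
$$

By Lemma 3 and the Cauchy–Schwarz inequality, if $u$ is supported in the left half of $\mathcal X$, then

$$
\|Su\|^2\le C(\mu^2\|u\|^2+\|u\|\|U\|). \tag{A.8}
$$

Also $t_r(v)\le Cr^{-2}\|v'\|^2$. In particular,

$$
\|S\phi_k\|^2\le C(\mu^2+k^{-1}),\qquad t_r(\phi_k)^{1/2}\le C\min(1,k/r). \tag{A.9}
$$

### Proof of the Corollary

(a) By Lemma 3 and (A.1), $c\mu^2\le\lambda\le C$. Hence $cd\le\mathsf H_0\le\mathsf A_0\le Cd\mu^{-2}$, and Theorem 1 gives the first two assertions.

Let $F_t=P\,1\{J^{-1}>t\}P$. This operator has rank at most $d$ and vanishes for $t>C\mu^{-2}$. We have

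$$
\int_0^\infty\operatorname{tr}F_t\,dt=\mathsf A_0,\qquad
\int_0^\infty\operatorname{tr}(F_t^2)\,dt=\iint p^2\min(1/\lambda,1/\lambda')\le\mathsf H_0 .
$$

By the Cauchy–Schwarz inequality, $\mathsf A_0^2\le C\mu^{-2}d\,\mathsf H_0\le C\mu^{-2}\mathsf H_0^2$. The third assertion now follows from Theorem 1.

For the example, let $V$ be spanned by $v=\phi_1+\mu^{1/2}\phi_k$, where $k=\lceil2\mu^{-2}\rceil$. By (A.9), $t_r(v)\le C(r^{-2}+\mu)$, so $\mathsf H_0\le C\Sigma_2(\mu^{-2})\le C$. Taking multiples of $\phi_k$ in (A.2) gives

$$
\mathsf A_0\ge\|P\phi_k\|^2/\|S\phi_k\|^2\ge c/\mu .
$$

Apply Theorem 1 again.

(b) We have $\operatorname{tr}Q_r=\sum_at_r(v_a)$ and $d^{-1}(\operatorname{tr}Q_r)^2\le\operatorname{tr}(Q_r^2)\le(\operatorname{tr}Q_r)^2$. So the two stated conditions are equivalent to $\Sigma_1(\infty)<\infty$ and $\Sigma_2(\infty)<\infty$, respectively. Apply Theorems 1 and 2. ∎

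### Proof of Theorem 3

Let $h=\ell/k$ be the binwidth. On $L_0^2$, the projection $P$ averages over bins. Below, $\delta>0$ is a sufficiently small constant.

*Upper bounds.* If $v\in V$ has jumps $\Delta_i$, then $\sum_i\Delta_i^2\le4\|v\|^2/h$. For $r\ge2k$, replace each jump by a linear ramp on an interval of length $\ell/r$ centered at the jump. The resulting function $\tilde v$ satisfies

$$
\|v-\tilde v\|^2\le Cr^{-1}\sum_i\Delta_i^2,\qquad \|\tilde v'\|^2\le Cr\sum_i\Delta_i^2 .
$$

Hence $t_r(v)\le2\|v-\tilde v\|^2+Cr^{-2}\|\tilde v'\|^2\le C(k/r)\|v\|^2$. It follows that $\|Q_r\|\le C\min(1,k/r)$ for all $r$. Since $d<k$, for $x\ge1/2$ we obtain

$$
\Sigma_1(x)\le Ck^2\log(1+x/k),\qquad \Sigma_2(x)\le Ck\min(k,x).
$$

The upper bounds follow from (13), together with (9) at $\varepsilon=n^{-1}$ and (12).

*Lower bound for $R_n$.* Choose $\lfloor k/4\rfloor$ disjoint pairs of adjacent bins in the left half of $\mathcal X$. Let $u_i$ equal $-t(2h)^{-1/2}$ and $t(2h)^{-1/2}$ on the two bins of the $i$th pair, and zero elsewhere. Then $Pu_i=u_i$ and $\|u_i\|=t$. By (A.8), $\|Su_i\|^2\le Ct^2(\mu^2+k^{-1})$.

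Take $t^2=\delta/\{n(\mu^2+k^{-1})\}$. Then $\sum_i|u_i|\le C\delta^{1/2}kn^{-1/2}\le b/2$, and Lemma 2 gives

$$
R_n^{\rm imp}\ge R_n\ge\frac{ck}{n(\mu^2+k^{-1})}. \tag{A.10}
$$

*Lower bound for $R_n^{\rm imp}$.* Put $\theta=\mu^2+n^{-1/2}$. We claim that

$$
R_n^{\rm imp}\ge ck^2n^{-1}\log\{1+(k\theta)^{-1}\}. \tag{A.11}
$$

If $k\theta>1/2$, then $\mu^2+k^{-1}\le3\theta$. So (A.11) follows from (A.10) and $\log(1+x)\le x$.

Otherwise put $s=\ell\theta\le h/2$ and $L=\log(h/s)\ge\log2$. Let $\zeta(x)=x^{-1}$ for $s\le|x|\le h$, and $\zeta=0$ elsewhere. Take $u_i(x)=t\zeta(x-z_i)$, where $z_i$ is the common edge of the $i$th pair of bins. The $Pu_i$ have disjoint supports, and $\|Pu_i\|^2=2t^2L^2/h$. Since $\zeta$ is odd,

$$
|\langle u_i,e_j\rangle|\le Ct\Big|\int_s^h\frac{\sin(j\pi x/\ell)}x\,dx\Big|\le Ct\min\{jh,\ 1,\ (js)^{-1}\}.
$$

Therefore $\sum_jj^{-1}\langle u_i,e_j\rangle^2\le Ct^2L$. Also $\mu^2\|u_i\|^2\le2t^2\mu^2/s\le Ct^2$. By Lemma 3, $\|Su_i\|^2\le Ct^2L$.

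Take $t^2=\delta/(nL)$. Both $\sum_i|u_i|$ and $\sum_i|Pu_i|$ are at most $t/s\le C\delta^{1/2}\le b/2$. Lemma 2 with $\Pi=P$ gives $R_n^{\rm imp}\ge ckL/(nh)$, which proves (A.11).

It remains to replace $\theta$ by $\theta'=\mu^2+n^{-1}$. If $\mu^2\ge n^{-1/2}$, then $\theta\le2\theta'$. If not, then $(k\theta)^{-1}\ge n^{1/2-\gamma}/2$ and $(k\theta')^{-1}\le n$. In either case the logarithm changes by at most a constant factor. ∎

### Proof of Theorem 4

By (A.9) and the triangle inequality,

$$
t_r(v_\alpha)^{1/2}\le C\sum_l2^{-l\alpha}\min(1,2^l/r)\le Cr^{-\alpha}.
$$

So (13), with $\varepsilon=1/x$ and $x\ge1$, gives

$$
\mathsf A_\varepsilon\le Cx^{1-2\alpha},\qquad \mathsf H_\varepsilon\le C\sum_{r\le\lceil x\rceil}r^{-4\alpha}.
$$

The upper bounds follow on taking $x=n$ in (9) and $x=n^{1/(1-2\alpha)}$ in (10).

For the lower bounds, note that $\|P\phi_{2^l}\|^2=2^{-2l\alpha}/\|v_\alpha\|^2$ and $\|S\phi_{2^l}\|^2\le C2^{-l}$. The functions $\phi_{2^l}$ and $P\phi_{2^l}$ are bounded uniformly in $l$. Again let $\delta>0$ be small.

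For implicit estimators, apply Lemma 2 to the single function $\delta\phi_{2^l}$, where $n\le2^l<2n$. This gives

$$
R_n^{\rm imp}\ge c\delta^2n^{-2\alpha}(1-C\delta^2).
$$

For unrestricted estimators, use the orthogonal functions $u_l=s_l\phi_{2^l}$, where $s_l^2=\delta n^{-1}2^{l(1-2\alpha)}$ and $l\ge0$ ranges over the integers with $2^{l(1-2\alpha)}\le n$. The $s_l$ increase geometrically, so $\sum_ls_l\le C\delta^{1/2}$ and Lemma 2 applies. It gives

$$
R_n\ge\sum_ls_l^2\,2^{-2l\alpha}\big(\|v_\alpha\|^{-2}-C\delta\big)\ge\frac cn\sum_l2^{l(1-4\alpha)} .
$$

The last sum has order $n^{(1-4\alpha)/(1-2\alpha)}$, $\log n$, or 1, according as $\alpha$ is less than, equal to, or greater than $1/4$. ∎
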